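# Optimal Formation Accuracy for Teams of Unmanned Vehicles with Limited Thrust and Relative Position Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmanned vehicles without absolute positioning must hold a formation using imperfect relative measurements, delayed messages and limited thrust. We determine, up to constant factors, the smallest worst-case ultimate spacing error between neighbors that a deterministic protocol can guarantee. On every connected undirected network of diameter $D\ge2$, it is of order $\varepsilon\ln^2D+\delta h^2D$, where $\varepsilon$ bounds the relative position measurement error, $\delta$ bounds the unknown accelerations, and $h$ is the delay per link. For integrator chains of order $m\ge2$, it is of order $\varepsilon\ln^mD+\delta h^mD^{m-1}$. The constants depend only on $m$ and on ratios of the thrust and uncertainty bounds. A two-layer protocol attains this accuracy from any initial state and with any positive thrust margin. It tolerates an unknown bounded leader input and unknown, time-varying, diagonally dominant input matrices. It assumes a known graph, a common clock and unrestricted message size. The matching lower bound holds even for identical vehicles of known inertia. For mechanical systems with sufficient thrust, a switching extension covers unknown constant inertia matrices in any known compact set.

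## I. Introduction

Teams of drones, underwater vehicles and airships are used to survey regions too large for a single platform. Many of these missions take place where satellite positioning is unavailable, so each vehicle can locate itself only relative to its neighbors. The error in the spacing between neighbors then determines how tightly the team can be packed. A basic design question is how this error must grow with the size of the team.

Formation control under uncertainty has mostly been studied through particular controllers. Discontinuous protocols can follow a leader whose input is bounded but unknown [3]. Yuan et al. combined a discontinuous leader estimator with cooperative neural network learning, assuming known inertia [2]. Norouzi, Zhou and Yuan extended this two-layer architecture to unknown inertia, with scalable formations as the stated goal [1]. Their analysis uses exact states and unlimited inputs. Its ultimate bound is a sum over the vehicles and is reduced by raising the gains. It therefore leaves open what accuracy is attainable with imperfect sensors and limited thrust.

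Three lines of work address limits of this kind. First, for linear feedback from relative measurements, disturbance amplification and loss of coherence are well understood [4–6], although the response to initial errors can be made independent of team size [7]. Second, Farnam and Sarlette proved that spacing errors in a sampled chain with exact measurements grow at least linearly with its length, for nonlinear controllers that are the same on all vehicles [8]. They observed that this obstruction disappears under perfect sensing and instantaneous communication, and they left heterogeneous controllers open. Finally, the first-order analogue of our question is gradient clock synchronization, introduced by Fan and Lynch [9]. There the optimal error between neighbors grows as $\ln D$ [10]; see [11] for recent refinements. Those algorithms change a clock's rate instantaneously, whereas a vehicle cannot do this with its velocity.

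In this paper, we determine the optimal order of the error for mechanical systems and for all higher orders. We assume bounded unknown forces, bounded errors in relative position, and a positive thrust margin. There are three contributions:

(i) We construct a two-layer protocol with ultimate error $O(\varepsilon\ln^mD+\delta h^mD^{m-1})$ on every connected undirected graph, for unknown diagonally dominant input matrices.

(ii) We prove a matching lower bound for all deterministic protocols, including nonlinear and heterogeneous ones. Thus, however fast the communication, the optimal error of vehicles with inertia is larger than that of clocks by a factor of order at least $\ln D$.

(iii) We extend the upper bound to the mechanical model of [1], with bounded lumped forces and unknown constant inertia matrices in a known compact set.

To our knowledge, the law $\ln^mD$ has not been established for any $m\ge2$. Several ingredients are borrowed. Hiding motion inside measurement errors comes from clock synchronization [9, 10], and the ramp disturbance in the delay bound comes from [8]. The first layer preserves a concave modulus of continuity, in the spirit of [12]. The second uses McShane's Lipschitz envelope [13] within a Littlewood–Paley decomposition in time. The main new device is a fractional look-ahead variable, which makes the thrust demands of all length scales add up at a single vehicle.

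## II. Methodology

### A. Notation and Graph Theory

We write $|\cdot|$ for the maximum norm, $\partial=d/dt$, and $f^{(j)}=\partial^jf$. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected and undirected, with $\mathcal V=\{0,1,\dots,N\}$. Node $0$ is the leader. The graph distance is $\rho_{ij}$, and the diameter is $D\ge2$. For a quantity $f=(f_i)$ defined on the nodes, let

$$\|f\|_{\mathcal G}=\max_{(i,j)\in\mathcal E}|f_j-f_i| .$$

An integer $m\ge2$ is fixed throughout. Unless stated otherwise, $C$ denotes constants that depend only on $m$.

### B. Filters and Fractional Differences

Fix a smooth function $\alpha$ supported in $[1,2]$, with $\int\alpha=1$ and $\int s^l\alpha(s)\,ds=0$ for $1\le l\le m-2$. Let $F_T$ be convolution with $\alpha(s/T)/T$. Thus $(F_Tf)(t)$ depends only on the values of $f$ in $[t-2T,t-T]$.

By the moment conditions, the $(m-1)$-fold causal primitive of the kernel of $I-F_T$ vanishes outside $[0,2T]$. Let $P_T$ be convolution with this primitive. By scaling,

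$$(I-F_T)f=P_Tf^{(m-1)},\qquad \|P_T\|\le CT^{m-1},\qquad \|\partial^jF_T\|\le CT^{-j}\quad(0\le j\le m),\tag{1}$$

where the norm of a filter is the $L^1$ norm of its kernel. Applying a filter at every node multiplies a uniform bound on $|\cdot|$ or $\|\cdot\|_{\mathcal G}$ by at most this norm.

For $0<\sigma<1$, write $(1-z)^\sigma=1-\sum_{L\ge1}\pi_L^\sigma z^L$. The coefficients $\pi_L^\sigma$ are positive, sum to one, and lie between two positive multiples of $L^{-1-\sigma}$. On bounded sequences, with the shift $(Zf)(x)=f(x+1)$, define

$$\big((I-Z)^\sigma f\big)(x)=\sum_{L\ge1}\pi^\sigma_L\,\big(f(x)-f(x+L)\big).\tag{2}$$

The series converge absolutely, so exponents add under composition. In particular, $\Delta:=(I-Z)^{1/m}$ satisfies $\Delta^m=I-Z$. If $\sigma'>\sigma$ and $|f(x+L)-f(x)|\le M\min(L,\ell)^{\sigma'}$ for all $L$, then splitting (2) at $L=\ell$ gives

$$\big|\big((I-Z)^\sigma f\big)(x)\big|\le C_{\sigma,\sigma'}\,M\,\ell^{\sigma'-\sigma}.\tag{3}$$

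We use two classical results.

**Lemma 1** (Teel [14]). For every $b>0$ there is a Lipschitz function $\mu:\mathbb R^m\to[-b,b]$ for which the origin of $z^{(m)}=\mu(z,\dots,z^{(m-1)})$ is globally asymptotically stable.

**Lemma 2** (Landau–Kolmogorov inequality [15]). Let $f^{(m-1)}$ be locally absolutely continuous on a half-line, with $|f|\le M_0$ and $|f^{(m)}|\le M_m$ almost everywhere. Then $|f^{(j)}|\le CM_0^{1-j/m}M_m^{j/m}$ there for $0\le j<m$.

### C. Problem Statement

Consider $N$ vehicles and a leader with positions in $\mathbb R^n$:

$$p_i^{(m)}=B_i(t)u_i+d_i(t)\quad(1\le i\le N),\qquad p_0^{(m)}=r(t).\tag{4}$$

The signals $B_i$, $d_i$ and $r$ are measurable and unknown. Mechanical systems have $m=2$, with $B_i$ the inverse inertia and $d_i$ the acceleration due to all other forces. Given constant offsets $p_i^*$, with $p_0^*=0$, let $e_i=p_i-p_0-p_i^*$. The *spacing error* is $E(t)=\|e(t)\|_{\mathcal G}$.

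**Assumption 1.** The signals satisfy $|u_i|\le U$, $|d_i|\le\delta$ and $|r|\le r^*$, where $\delta>0$ and $r^*\ge0$.

**Assumption 2.** There are constants $0<b_1\le b_2$ such that every row of every $B=B_i(t)$ satisfies

$$B_{kk}-\sum_{l\ne k}|B_{kl}|\ge b_1,\qquad \sum_l|B_{kl}|\le b_2 .$$

The thrust margin $a:=b_1U-\delta-r^*$ is positive.

**Assumption 3.** The only measurements are, for each edge $(j,k)$,

$$y_{jk}=-y_{kj}=e_k-e_j+\xi_{jk},\qquad |\xi_{jk}|\le\varepsilon,$$

where $\varepsilon>0$ and $\xi_{jk}$ is measurable. The value $y_{jk}(s)$ reaches node $i$ at time $s+h\max(\rho_{ij},\rho_{ik})$, where $h>0$.

A *protocol* is any deterministic rule that assigns measurable inputs, bounded by $U$, to the data received by each vehicle. It may use the graph, the bounds above, a common clock and unlimited memory. Since $h>0$, the closed loop is solved uniquely in steps of length $h$. An *execution* is a closed-loop trajectory satisfying Assumptions 1–3.

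By the triangle inequality, anything computable at node $j$ at time $s$ is computable at node $i$ at time $s+h\rho_{ij}$. Assumption 3 treats all nodes as relays. If the leader cannot relay, one keeps just one of its edges in each component of the follower graph and treats the components separately.

Set $A=2(b_2U+\delta)+a$. Our aim is to determine

$$E^*=\inf_{\text{protocols}}\ \sup_{\text{executions}}\ \limsup_{t\to\infty}E(t).$$

### D. Distributed Control Design

Each coordinate is treated separately, so the signals below are scalar. Data for negative times are set to zero.

The second layer assigns a correction $c_i(t)$ to every node. The leader's correction is only a computed quantity and is never applied to the leader. Define

$$q_i=e_i-c_i,\qquad w_i=q_i^{(m-1)},\qquad \tilde y_{ij}=y_{ij}-c_j+c_i=q_j-q_i+\xi_{ij}.\tag{5}$$

A node knows $\tilde y_{jk}(s)$ as soon as it knows $y_{jk}(s)$. For $m=2$, $w_i$ is a velocity error. The first layer limits the differences of $w$, and the second cancels the position drift that remains.

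#### 1. First Layer: Cooperative Discontinuous Control

For $\rho\ge0$, define the tolerance

$$V(\rho)=10\cdot2^mA\left[(\varepsilon\rho/A)^{1/m}+hD^{1/4}\rho^{3/4}\right].\tag{6}$$

At each time $t_s\in\{0,h,2h,\dots\}$, vehicle $i$ forms an estimate $\hat w_{ij}$ of $w_j-w_i$ for every $j\ne i$. It sums $\tilde y$ along a shortest path from $i$ to $j$. It then takes the backward difference quotient of order $m-1$ of this sum, at time $t_s-h\rho_{ij}$ and with step $(\varepsilon\rho_{ij}/A)^{1/m}$.

Call $j$ *urgent* for $i$ if $|\hat w_{ij}|\ge0.9\,V(\rho_{ij})$. On $[t_s,t_s+h)$ the vehicle applies

$$u_i=U\operatorname{sgn}\hat w_{ij^*},\qquad j^*=\text{a nearest urgent node}.\tag{7}$$

If no node is urgent, it applies $u_i=0$.

#### 2. Second Layer: Cooperative Multiscale Drift Compensation

For $0\le k\le K:=\lceil\log_2D\rceil$, set

$$L_k=2^k,\qquad V_k=\|\alpha\|_{L^1}V(L_k),\qquad \Gamma=\sum_{k=0}^KV_kL_k^{-1/m},\qquad T_k=\frac{C_0\Gamma}{a}L_k^{1/m}.\tag{8}$$

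Here $C_0\ge2$ is sufficiently large, depending only on $m$. Write $F_k=F_{T_k}$, $P_k=P_{T_k}$ and $Q_k=P_k-P_{k-1}$.

The signal $z^k_{jl}=\partial^{m-1}F_k\tilde y_{jl}$ estimates $F_k(w_l-w_j)$. Node $i$ extracts its local drift at scale $L_k$ by

$$R_i^k=\min\Big\{V_k,\ -\min_{\omega}\sum_{(j,l)\in\omega}\big(z^k_{jl}+2V_k/L_k\big)\Big\}.\tag{9}$$

The inner minimum is over walks $\omega$ that start at $i$ and have at most $L_k$ edges. The empty walk is included, so $0\le R_i^k\le V_k$.

For the slowest motion, define

$$\hat q_i=\min_{\omega:\,0\to i}\ \sum_{(j,l)\in\omega}(\tilde y_{jl}+\varepsilon),\qquad \psi_i=-F_K^2\hat q_i .\tag{10}$$

By (5), closed walks have nonnegative sum. Hence the minimum exists and $\hat q_0=0$. Starting from the zero state, node $i$ integrates

$$g_i^{(m)}=\operatorname{sat}\big(\psi_i^{(m)}\big)+\mu\big(g_i-\psi_i,\dots,g_i^{(m-1)}-\psi_i^{(m-1)}\big).\tag{11}$$

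Here $\operatorname{sat}$ clips to $[-a/16,a/16]$, and $\mu$ is given by Lemma 1 with $b=a/16$. Derivatives of $\psi_i$ are obtained by differentiating the filter kernel. The correction is

$$c_i=g_i-\sum_{k=1}^KQ_k\big(R_i^{k-1}+R_i^k\big).\tag{12}$$

**Theorem 1.** Consider (4) with $m\ge2$, under Assumptions 1–3, on any connected undirected graph of diameter $D\ge2$.

*i)* **Stability.** Under the protocol (5)–(12), every execution satisfies $|w_j-w_i|\le V(\rho_{ij})$ for all $i,j$ from some finite time on.

*ii)* **Tracking.** For every $\sigma\ge0$ there is a time $\mathcal T(\sigma)$ with the following property. Under the same protocol, if $|e_i^{(j)}(0)|\le\sigma$ for all $i$ and all $j<m$, then

$$E(t)\le\bar E:=C\,(A/a)^{m-1}\big(\varepsilon\ln^mD+Ah^mD^{m-1}\big)\qquad\text{for } t\ge\mathcal T(\sigma).$$

*iii)* **Optimality.** Every protocol has an execution, with $B_i\equiv b_1I$ and $r\equiv0$, in which

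$$\limsup_{t\to\infty}E(t)\ge c\,\big(\varepsilon\ln^mD+\delta h^mD^{m-1}\big).$$

The constant $c>0$ depends only on $m$ and $A/\delta$.

Consequently $E^*=\Theta(\varepsilon\ln^mD+\delta h^mD^{m-1})$, with constants depending only on $m$, $A/a$ and $A/\delta$.

The exponent has a simple interpretation. About $\ln D$ length scales share the thrust margin, so each must react about $\ln D$ times more slowly than it could alone. Each scale then leaves an error of order $\varepsilon\ln^{m-1}D$, and these errors add.

## III. Results

We first prove the three parts of Theorem 1. We then apply it to mechanical systems with unknown inertia.

### A. Theoretical Analysis

#### 1. Proof of Stability

From (6) and (8), $V_kL_k^{-1/m}\ge A(\varepsilon/A)^{1/m}$ and $\Gamma\ge AhD^{1-1/m}$. Since $A\ge a$ and $L_k\le2D$, it follows that

$$\sum_{k=0}^K\frac{V_k}{T_k}=\frac a{C_0},\qquad T_k\ge hL_k,\qquad \frac{T_k^{m-1}V_k}{L_k}\ge C_0\varepsilon.\tag{13}$$

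The middle inequality shows that the data needed for $R_i^k(t)$ and $\psi_i(t)$ reach node $i$ by time $t$. Thus (5)–(12) is a protocol.

By (1), $\partial^mQ_k=\partial F_{k-1}-\partial F_k$ has norm at most $C/T_k$. For large $C_0$, we therefore have at all times

$$|c_i^{(m)}|\le\frac a8+C\sum_k\frac{V_k}{T_k}\le\frac a4 .\tag{14}$$

In particular, $|\dot w_j-\dot w_i|\le A$.

Next we bound the estimation error. Put $\rho=\rho_{ij}$ and $s=(\varepsilon\rho/A)^{1/m}$. After a fixed start-up time, the noiseless part of $\hat w_{ij}$ is a weighted average of $w_j-w_i$ over an interval of length $(m-1)s$ ending at $t_s-h\rho$. The noise contributes at most $2^{m-1}\varepsilon\rho/s^{m-1}=2^{m-1}As$. For $t\in[t_s,t_s+h)$, using $\rho\le D$, we obtain

$$|\hat w_{ij}-(w_j-w_i)(t)|\le(2^{m-1}+m-1)As+A(\rho+1)h\le V(\rho)/10.\tag{15}$$

The function $V$ is increasing and concave, $V(\rho)/\rho$ is decreasing, and $\rho V'(\rho)\le\frac34V(\rho)$. Hence

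$$V(\rho_1+\rho_2)\le V(\rho_1)+\rho_2V'(\rho_1)\le V(\rho_1)+\tfrac34V(\rho_2)\qquad(0<\rho_2\le\rho_1).\tag{16}$$

Consider the Lyapunov function

$$\Psi=\max_{i\ne j}\big(w_j-w_i-V(\rho_{ij})\big).$$

Suppose that $\Psi(t)>0$ after start-up, and let $(i,j)$ attain the maximum. By (15), $j$ is urgent for $i$ and $\hat w_{ij}>0$.

We claim that $u_i=U$ if $i$ is a vehicle. Otherwise there is an urgent node $k\ne j$ with $\hat w_{ik}<0$ and $\rho_{ik}\le\rho_{ij}$. Then (15) gives $w_i-w_k\ge0.8V(\rho_{ik})$, and (16) gives

$$w_j-w_k-V(\rho_{jk})\ge\Psi+V(\rho_{ij})+0.8V(\rho_{ik})-V(\rho_{ij}+\rho_{ik})>\Psi .$$

This contradicts the definition of $\Psi$. By symmetry, $u_j=-U$ if $j$ is a vehicle.

By Assumption 2, an input coordinate equal to $\pm U$ makes the same coordinate of $\pm p_i^{(m)}$ at least $b_1U-\delta$, whatever the other input coordinates are. At most one of $i,j$ is the leader, so $p_j^{(m)}-p_i^{(m)}\le-a$. With (14), this gives $\dot w_j-\dot w_i\le-a/2$.

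The function $\Psi$ is Lipschitz, and almost everywhere its derivative equals that of any maximizing term. Thus $\dot\Psi\le-a/2$ almost everywhere on $\{\Psi>0\}$ after start-up. So $\Psi\le0$ from a time $t_*$ on, and $t_*$ is bounded in terms of the initial errors. This proves *i)*. ∎

#### 2. Proof of Tracking

Let $t\ge t_*+2T_k$. By *i)*, $|F_k(w_j-w_i)|\le\|\alpha\|_{L^1}V(\rho_{ij})$. By (1) and (13), for large $C_0$,

$$|z_{jl}^k-F_k(w_l-w_j)|\le C\varepsilon T_k^{1-m}\le V_k/L_k .\tag{17}$$

The sum in (9) over a walk with $L$ edges is therefore at least

$$LV_k/L_k-\|\alpha\|_{L^1}V(L).$$

This is at least $-V_k$ for $L\le L_k$, and it is nonnegative for $L\ge L_k$. So neither the cap nor the restriction on length affects (9), and $-R_i^k$ is the minimum over all walks from $i$.

Prepending an edge $(i,j)$ to a minimizing walk from $j$ gives $-R_i^k\le z^k_{ij}+2V_k/L_k-R_j^k$. Applying this in both directions and using (17), we find that

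$$S^k:=F_kw-R^k\quad\text{satisfies}\quad\|S^k\|_{\mathcal G}\le3V_k/L_k .\tag{18}$$

Likewise, (10) gives $\hat q_j\le\hat q_i+\tilde y_{ij}+\varepsilon$ on every edge. Hence

$$\|\hat q-q\|_{\mathcal G}\le2\varepsilon,\qquad|\hat q_i-(q_i-q_0)|\le2\varepsilon D.\tag{19}$$

From now on, let $t\ge t_*+4T_K$. By *i)*, (1), (13) and (19), for large $C_0$,

$$|\psi_i^{(m)}|\le|\partial F_K^2(w_i-w_0)|+C\varepsilon DT_K^{-m}\le CV_K/T_K\le a/16 .$$

The saturation in (11) is now inactive, so $g_i-\psi_i$ obeys the autonomous system of Lemma 1. Its state at time $t_*+4T_K$ is bounded in terms of $\sigma$, because all $m$-th derivatives in (4) and (14) are bounded. Global asymptotic stability of an autonomous system is uniform on compact sets. Therefore $|g_i-\psi_i|\le\varepsilon$ after some time $\mathcal T(\sigma)$.

Finally, by (1),

$$(F_{k-1}^2-F_k^2)q=Q_k(F_{k-1}w+F_kw),\qquad(I-F_0^2)q=P_0(I+F_0)w .$$

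We sum these identities over $k$ and add (12). The terms $R^k$ cancel, leaving

$$e=q+c=P_0(I+F_0)w+\sum_{k=1}^KQ_k(S^{k-1}+S^k)+F_K^2(q-\hat q)+(g-\psi).$$

Since $\|w\|_{\mathcal G}\le V_0$, estimates (1), (13), (18) and (19) yield

$$\|e\|_{\mathcal G}\le C\sum_{k=0}^K\frac{T_k^{m-1}V_k}{L_k}+C\varepsilon\le\frac{C\,\Gamma^m}{a^{m-1}}.$$

In $\Gamma$, the first term of (6) contributes $K+1$ equal summands. The second contributes an increasing geometric series, because $3/4>1/m$. Thus

$$\Gamma\le CA\big[(\varepsilon/A)^{1/m}\ln D+hD^{1-1/m}\big],$$

and *ii)* follows. ∎

#### 3. Proof of Optimality: The Sensing Term

Fix a protocol, and take $B_i\equiv b_1I$ and $r\equiv0$. Disturbances and noise will act only on the first coordinate, to which the notation below refers. In this subsection and the next, constants may also depend on $A/\delta$.

Call $x_i=\rho_{0i}$ the *layer* of node $i$, and let $\ell=\max_ix_i\ge D/2$. Fix a shortest path from the leader to layer $\ell$, and index its nodes by $x=0,\dots,\ell$.

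For large $\ell$, we show that any execution, cut at any time $t_0$, has a continuation in which $E(t)\ge c\varepsilon\ln^m\ell$ for some $t\ge t_0$. Cutting again at $t+1$ and repeating gives the same bound for the upper limit. We choose units of length and time so that $\varepsilon=\delta=1$.

**Step 1: Hidden kicks.** A *kick* of size $L$, center $x'$ and time $t'$ changes the $(m-1)$-th derivative of the position of every vehicle in layer $x$ instantaneously by

$$-\kappa L^{1/m}\varphi(x),\qquad\varphi(x)=\max\{0,\,1-2|x-x'|/L\}.$$

Its *box* is the set of $(x,t)$ with $|x-x'|<L/2$ and $t'-L^{1/m}\le t<t'$. To specify $\kappa$, put

$$\chi(s)=\frac{s^{m-1}(1+s)^m}{(m-1)!}\quad(-1\le s<0),\qquad \kappa^{-1}=4\max_{0\le j\le m}\ \sup_{[-1,0)}|\chi^{(j)}|,$$

and extend $\chi$ by zero.

An *apparent continuation* has no noise and no disturbance after $t_0$, but undergoes finitely many kicks. We require their boxes to be disjoint, to lie in $t\ge t_0$, and to avoid layer $0$. Denote its errors by $\bar e_i$, and define

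$$\eta(x,t)=\sum_{\text{kicks}}\kappa L\,\varphi(x)\,\chi\big((t-t')/L^{1/m}\big).$$

The derivatives of $\eta$ up to order $m-2$ are continuous, and $\eta^{(m-1)}$ has exactly the jumps caused by the kicks. Hence $e_i=\bar e_i-\eta(x_i,\cdot)$ has no kicks. It solves (4) with the same inputs, and with disturbance $-\kappa\varphi\chi^{(m)}$ in each box and zero elsewhere. This disturbance is bounded by one.

For $j<m$, one kick contributes at most

$$\tfrac14L^{1-j/m}\min\{1,\,2|x-\tilde x|/L\}\le\tfrac12|x-\tilde x|^{1-j/m}$$

to the difference of $\eta^{(j)}$ between layers $x$ and $\tilde x$. At any time, at most two kicks contribute. Therefore

$$|\eta^{(j)}(x,t)-\eta^{(j)}(\tilde x,t)|\le|x-\tilde x|^{1-j/m}.\tag{20}$$

Adjacent nodes differ in layer by at most one. So the noise $\xi_{ij}=\eta(x_j,\cdot)-\eta(x_i,\cdot)$ is bounded by one, and it makes the measurements equal to the apparent ones.

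Thus every apparent continuation corresponds to a true execution with the same inputs. The kicks may be chosen by watching the apparent continuation. Because the protocol is deterministic, the true disturbance and noise can be assembled afterward.

**Step 2: The look-ahead variable.** Let $\bar e(x,t)$ be the apparent error at node $x$ of the path, extended by $\bar e(x,t)=\bar e(\ell,t)$ for $x>\ell$. For a parameter $\lambda\ge1$, define

$$\zeta=\sum_{l=0}^{m-1}\lambda^{-l}\Delta^l\,\bar e^{(m-1-l)} .$$

A kick changes only the term $l=0$. Between kicks, telescoping and $\Delta^m=I-Z$ give

$$\dot\zeta=\lambda^{-1}\Delta\zeta+\bar e^{(m)}-\lambda^{-m}(I-Z)\bar e .\tag{21}$$

Suppose that the corresponding true execution satisfies

$$E(t)\le\lambda^m\qquad\text{for all }t\ge t_0.\tag{22}$$

Apply Lemma 2 to differences of the true errors, and add (20). For $j<m$, this gives

$$|\bar e^{(j)}(x+L,t)-\bar e^{(j)}(x,t)|\le C\big(\lambda^m\min(L,\ell)\big)^{1-j/m}.$$

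Since $\bar e(0,t)=0$, the term $l=0$ of $\zeta$ is at most $C\lambda\ell^{1/m}$ in absolute value. The other terms obey the same bound, by (3) with exponents $l/m$ and $(l+1)/m$. Hence

$$|\zeta|\le G:=C_1\lambda\ell^{1/m},\tag{23}$$

where $C_1$ does not depend on $\lambda$, $\ell$ or the kicks. Define

$$H(x,t)=\zeta(x,t)+4G\min(x,\ell)/\ell .$$

By (3), applying $\Delta$ to the added term gives at most $CG\ell^{-1/m}\le C\lambda$ in absolute value. The last two terms of (21) are together bounded by $A+2$. So, under (22), between kicks we have

$$\dot H\le C_2+\lambda^{-1}\Delta H,\tag{24}$$

where $C_2$ also does not depend on $\lambda$, $\ell$ or the kicks.

**Step 3: Choice of the kicks.** Take $c_3\in(0,1]$ with $\pi_L^{1/m}\ge c_3L^{-1-1/m}$ for all $L$, where $\pi_L^{1/m}$ are the coefficients of $\Delta$ in (2). Set

$$\theta=\frac{\kappa}{m+1},\qquad\lambda=\frac{\theta c_3\ln(\ell/4)}{C_2+1},$$

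and assume $\ell$ is large enough that $\lambda\ge1$.

At time $t_1=t_0+\ell^{1/m}$, place a marker at $x=0$. An integer $L\in[1,\ell/4]$ is *blocked* at time $t$ if some previous kick, of size $L'>L$ and time $t'$, satisfies $t<t'+L^{1/m}$. Otherwise it is *available*. With the marker at $x$, make one of the following moves as soon as one is possible.

(a) If $H(x+L,t)\le H(x,t)$ for some $1\le L\le\ell-x$, move the marker to $x+L$.

(b) If $H(x+L,t)\le H(x,t)+\theta L^{1/m}$ for some available $L$, apply a kick of size $L$ centered at $x+L$, and move the marker there.

Stop if the marker passes $\ell/2$. The marker only moves to the right, so there are finitely many moves. Their times are well defined, because $H$ is continuous between kicks and the conditions are closed.

The box of a new kick occupies the layers in $(x+L/2,\,x+3L/2)\subset(0,\ell)$, and it starts after $t_0$. A previous kick of size $L'$ has its center at or before $x$, so it occupies only layers below $x+L'/2$. If $L\ge L'$, the two boxes are disjoint in space. If $L<L'$, availability makes them disjoint in time. The rule therefore defines an apparent continuation.

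**Step 4: Contradiction.** Assume that (22) holds for this continuation. Let $\Phi(t)$ be the value of $H$ at the marker. Before the first move, $\Phi\le G$. Move (a) does not increase $\Phi$. Move (b) decreases it by at least $(\kappa-\theta)L^{1/m}=m\theta L^{1/m}$.

Between moves, $H(x+L,t)-H(x,t)$ is nonnegative for all $L\ge1$, since $H$ is constant beyond $\ell$. It is at least $\theta L^{1/m}$ for available $L$. By (2), (24) and the choice of $\lambda$,

$$\dot\Phi\le C_2-\frac{\theta c_3}{\lambda}\sum_{L\text{ available}}\frac1L\le-1+\theta\sum_{L\text{ blocked}}\frac1L .$$

A kick of size $L'$ blocks each $L<L'$ for a time $L^{1/m}$. Its total contribution to the time integral of the last term is therefore at most

$$\theta\sum_{L<L'}L^{1/m-1}\le m\theta L'^{\,1/m}.$$

This is covered by the decrease of $\Phi$ at that kick. Hence, up to and including any stopping time,

$$\Phi(t)\le G-(t-t_1).$$

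If the marker passes $\ell/2$, then (23) gives $\Phi>-G+2G=G$, which is impossible. If it never does, then $\Phi\to-\infty$, although $\Phi\ge-G$ by (23). So (22) fails, and $E(t)>\lambda^m\ge c\ln^m\ell$ for some $t\ge t_0$.

It remains to treat bounded $\ell$, for which a lower bound of $\varepsilon$ suffices. Take a noiseless execution and shift each position by $\pm\varepsilon x_i$, hiding the shift in the noise. The two resulting executions have the same inputs. Their errors on an edge at the leader always differ by $2\varepsilon$, so one of them has $\limsup E\ge\varepsilon$.

In the original units, we have shown that some execution has $\limsup E\ge c\varepsilon\ln^mD$, for every $D\ge2$.

#### 4. Proof of Optimality: The Delay Term

We again continue an arbitrary execution from a time $t_0$, now without noise. Suppose first that $\ell\ge32A/\delta$, and set

$$\gamma=8A/\ell,\qquad W=\lfloor\delta/\gamma\rfloor,\qquad T=(W-1)h .$$

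Then $4\le W\le\ell/16$ and $T\ge\delta h\ell/(16A)$.

Consider a fictitious continuation with $d_i=\gamma x_i$. It violates the disturbance bound, but the protocol still produces inputs bounded by $U$. Let $f$ be the error of path node $\ell$ minus that of path node $\lfloor\ell/2\rfloor$. These nodes are $k=\lceil\ell/2\rceil$ edges apart, so

$$f^{(m)}\ge\gamma k-A\ge\gamma k/2 .$$

The $m$-th difference of $f$ with step $T/m$ is thus at least $(\gamma k/2)(T/m)^m$. It is also at most $2^m\max_{[t_0,t_0+T]}|f|$. Consequently, some path edge $(x_*,x_*+1)$ with $x_*\ge\lfloor\ell/2\rfloor$ has error at least

$$\frac\gamma2\Big(\frac T{2m}\Big)^m\ge c\,\delta h^m\ell^{m-1}\tag{25}$$

at some time in $[t_0,t_0+T]$.

Now consider the true continuation in which $d_i$ equals $\gamma(x_i-x_*)$, clipped to $[-\delta,\delta]$. The zone $|x_i-x_*|\le W$ does not contain the leader. In this zone, the disturbances of the two continuations differ by a common constant, which has no effect on relative motion.

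We claim that, for $s=0,\dots,W$, vehicles with $|x_i-x_*|\le W-s$ have the same inputs in both continuations before time $t_0+sh$. We argue by induction on $s$. Such an input depends on an edge $(j,l)$ only through measurements taken before $t_0+(s-\rho)h$, where $\rho=\max(\rho_{ij},\rho_{il})\ge1$. If $\rho\ge s$, these measurements precede $t_0$. Otherwise both endpoints lie within $W-(s-\rho)$ layers of $x_*$. By the induction hypothesis, their inputs agree over the required period, and so does their relative motion. This proves the claim.

Taking $s=W-1$ shows that the error (25) also occurs in the true continuation.

If $\ell<32A/\delta$, apply $d_i=\pm\delta$ to a neighbor of the leader during $[t_0,t_0+h]$. No input can depend on the sign during this interval. So one of the two signs produces an error of at least $\delta h^m/m!$.

Repeating the construction gives an execution with $\limsup E\ge c\delta h^mD^{m-1}$. The larger of the sensing and delay bounds is at least half their sum, which proves *iii)*. ∎

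### B. Application to Mechanical Systems with Unknown Inertia

Consider the model of [1], allowing the vehicles to differ:

$$\dot p_i=J_i\nu_i,\qquad M_i\dot\nu_i+f_i=\tau_i .$$

Here $J_i$ is an orthogonal matrix known to vehicle $i$, and $f_i$ collects the Coriolis, damping, gravitational and external forces. Then

$$\ddot p_i=J_iM_i^{-1}\tau_i+d_i,\qquad d_i=\dot J_i\nu_i-J_iM_i^{-1}f_i .$$

We continue to assume $|d_i|\le\delta$ at all times. This is a restriction when the forces grow with speed, and it takes the place of the assumption in [1] that the states stay in a compact set.

With $\tau_i=J_i^Tu_i$, Theorem 1 applies whenever $J_iM_i^{-1}J_i^T$ satisfies Assumption 2. For example, the inertia matrix simulated in [1], with $J_i=I$, satisfies the row conditions with $b_1=0.018$ and $b_2=0.375$. For constant inertia, diagonal dominance can be removed by a switching search of the type used by Fu and Barmish [16].

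**Corollary 1.** Let the $M_i$ be constant unknown members of a known compact set $\mathcal M$ of positive definite matrices. Suppose that $|d_i|\le\delta$, $|\ddot p_0|\le r^*$, and Assumption 3 holds. Suppose also that, for some $U>\delta+r^*$, the actuators can deliver every $\tau$ with $\|\tau\|_2\le\sqrt n\,U\max_{M\in\mathcal M}\|M\|_2$. Then some protocol achieves

$$\limsup_{t\to\infty}E(t)\le C'\big(\varepsilon\ln^2D+\delta h^2D\big)$$

from every initial state, where $C'$ depends only on $U/\delta$ and $r^*/\delta$.

*Proof.* Put $\beta=(U-\delta-r^*)/(2U)$. By compactness, there is a finite set $\mathcal M_0\subset\mathcal M$ such that every $M\in\mathcal M$ has a guess $\hat M\in\mathcal M_0$ with $\|M^{-1}\hat M-I\|_2\le\beta/\sqrt n$. Call such a guess correct. With a correct guess and $\tau_i=\hat M_iJ_i^Tu_i$, the input matrix $J_iM_i^{-1}\hat M_iJ_i^T$ satisfies Assumption 2 with $b_1=1-\beta$, $b_2=1+\beta$ and $a=\beta U$. Let $\bar E$ and $\mathcal T$ be given by Theorem 1 *ii)* for these constants and $m=2$.

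The team cycles through all assignments in $\mathcal M_0^N$, restarting (5)–(12) at each stage. A stage that begins at time $s$ ends at the first sampling time $t$ such that some measurement taken in $[s+\mathcal T(s^3),\,t-hD]$ exceeds $\bar E+\varepsilon$ in norm. Every vehicle has these data at time $t$, so all vehicles switch together. Each stage lasts at least $hD$.

Accelerations are bounded in all stages, so the position and velocity errors at time $s$ are below $s^3$ for large $s$. By Theorem 1 *ii)*, a sufficiently late stage with correct guesses never ends. Hence there is a last stage. In it, all measurements are eventually at most $\bar E+\varepsilon$ in norm, so $\limsup E\le\bar E+2\varepsilon$. ∎

The proof of Theorem 1 *iii)* uses only that the inputs are bounded and enter through fixed matrices. Taking $J_i=I$, it shows that the order in Corollary 1 cannot be improved even when the inertia is known. The search may take a very long time, so the corollary concerns ultimate accuracy only.

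## IV. Conclusions

We determined the order of the best worst-case ultimate spacing error for formations with relative position sensing, bounded unknown forces and a positive thrust margin. For mechanical systems it is $\varepsilon\ln^2D+\delta h^2D$, and for systems of order $m\ge2$ it is $\varepsilon\ln^mD+\delta h^mD^{m-1}$. The network enters only through its diameter. Under the stated assumptions, unknown inertia and an unknown leader input cost only constant factors. The lower bound applies to every deterministic adaptive or learning controller with the same sensors and thrust.

The constants were not optimized, and the protocol assumes a known graph, a common clock and unrestricted messages. Natural next questions are whether the same accuracy can be reached with limited bandwidth, and whether it holds for time-varying input matrices without diagonal dominance.
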